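# Universality of Causal Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of interventional distributions that are compatible with an observed distribution of a treatment and an outcome, when their confounder takes at most $k$ values. Shu showed that if the two variables always agree, this set is a finite union of polytopes. We ask how much of this structure survives a small amount of noise. We show that, at every positive noise level, the affine slices of these sets are exactly the compact semialgebraic sets. Deciding whether a proposed causal effect is compatible with the observations is complete for the existential theory of the reals, and so is deciding whether the confounder can explain away the observed association. Finally, we show that the convex hull of such a set need not be a spectrahedral shadow, so that no semidefinite relaxation gives all of the sharp linear bounds.

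## 1. Introduction

This paper asks how complicated the set of causal effects allowed by an observational study can be, when all we know about the confounder is its number of values.

### 1.1. Model and Overview of Results

A latent variable $U$ with $k$ values influences a treatment $X$ and an outcome $Z$, and $X$ also influences $Z$. We observe the joint distribution $\pi$ of $X$ and $Z$. Following Shu [19], we write $I_\pi$ for the set of interventional distributions $\Pr(Z\mid \mathrm{do}(X))$ of the models that produce $\pi$.

This set is piecewise linear in two known cases. If $k$ is at least the number of treatments, it is the polytope given by Manski's bounds [13]. If $\pi$ is a perfect channel, meaning that $Z=X$ always, it is a finite union of polytopes [19]. For nearly perfect channels, Shu gives a linear inequality that can rule out a null effect. He also points out that linear functionals on $I_\pi$ can be bounded using semidefinite relaxations.

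We prove three results about the general case. First, every compact semialgebraic set is a slice of $I_\pi$ for some nearly perfect channel. Second, deciding exactly when a null effect is possible is as hard as solving arbitrary real polynomial systems. Third, there is a channel for which every semidefinite relaxation is inexact.

### 1.2. Layout

Section 2 covers earlier work and notation, and section 3 states the theorems. Section 4 rewrites compatibility as a packing problem. Sections 5 and 6 encode polynomial systems in that problem. Section 7, which is independent of those two sections, treats the convex hull.

## 2. Background and Setup

### 2.1. Background

Polynomial programming is now a general method for bounding causal effects [9], and the number of confounder values has been used as a sensitivity parameter [12].

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. Mossé, Ibeling and Icard [16] proved $\exists\mathbb R$-completeness for causal formulas with polynomial arithmetic. Bläser, Dörfler, Liśkiewicz and van der Zander [5] proved further hardness results when a graph is part of the input. In our problems the graph has three vertices, and the input consists only of $k$ and tables of probabilities.

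If the arrow from $X$ to $Z$ is deleted, the least possible $k$ is the nonnegative rank of $\pi$. Zjawin, Wolfe and Spekkens [20] use this to detect direct influence. Shitov [18] proved a universality theorem for nonnegative factorizations, in the tradition of Mnëv [15], and such factorizations can require irrational numbers [8]. These are the closest precedents for our first two theorems. They rely on all rows of $\pi$ being mixtures of the same $k$ distributions. That constraint disappears when the arrow is present, and we need a different source of nonlinearity.

A **spectrahedral shadow** is a linear image of an affine section of a positive semidefinite cone. Scheiderer [17] found the first convex semialgebraic sets that are not shadows. We will use a later example due to Bodirsky, Kummer and Thom [7].

### 2.2. Causal Models

Treatments and outcomes lie in a set $\Omega$ of size $n$. The values of $U$, which we call **states**, lie in $\Gamma=\{1,\dots,k\}$. A model is a joint distribution $\mu_{x,u}$ of $X$ and $U$, together with a conditional distribution $\nu_{z,x,u}$ of $Z$ given $X$ and $U$. Put
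$$p_u=\sum_x\mu_{x,u},\qquad S_x=\{u:\mu_{x,u}>0\},\qquad p(T)=\sum_{u\in T}p_u .$$
The observational and interventional distributions are
$$\pi_{x,z}=\sum_u\mu_{x,u}\nu_{z,x,u},\qquad \zeta_{x,z}=\sum_u p_u\nu_{z,x,u}.$$
We call $\pi_x=\sum_z\pi_{x,z}$ the **mass** of $x$. We say that $\pi$ is **$\epsilon$-perfect** if $\pi_{x,x}\ge(1-\epsilon)\pi_x$ for all $x$, and that $\zeta$ is **independent of $X$** if its rows are equal.

**Remark.** In the proofs, $\mu$, $\pi$ and each row of $\zeta$ have a common total mass $M$, which need not be $1$. Dividing by $M$ recovers probabilities.

## 3. Results in Detail

### 3.1. Slices

**Theorem 1.** *Fix $0<\epsilon<1$. A set $S\subseteq\mathbb R^d$ is compact and semialgebraic if and only if there are a number of states $k$, a rational $\epsilon$-perfect $\pi$, and an injective affine map $\psi:\mathbb R^d\to\mathbb R^{\Omega\times\Omega}$ with*
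$$S=\psi^{-1}(I_\pi).$$

### 3.2. Deciding Compatibility

**Theorem 2.** *The following problems are $\exists\mathbb R$-complete.*

1. *Given $k$ and rational $\pi$ and $\zeta$, decide whether $\zeta\in I_\pi$. This remains complete for $\epsilon$-perfect $\pi$, for each fixed $0<\epsilon<1$.*
2. *Given $k$ and a rational $\pi$, decide whether some $\zeta\in I_\pi$ is independent of $X$.*

Lemma 1 of [19] is a sufficient condition for a negative answer to the second problem. Positive answers can require arbitrary algebraic numbers.

**Corollary 3.** *For every real algebraic number $\alpha$, there are $k$ and a rational $\pi$ with the following property. Some $\zeta\in I_\pi$ is independent of $X$, and every model producing $\pi$ and such a $\zeta$ has a state $u$ with $\mathbb Q(p_u)=\mathbb Q(\alpha)$.*

### 3.3. The Convex Hull

**Theorem 4.** *For $n=80$ and $k=35$, there is a $\pi$ such that $\operatorname{conv}(I_\pi)$ is not a spectrahedral shadow. The probability $\pi(Z=X)$ can be taken arbitrarily close to $1$.*

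For this $\pi$, any semidefinite relaxation of $I_\pi$, of whatever size, misses the sharp bound on some linear functional.

These results concern exact descriptions and exact decisions. They do not address approximation or binary outcomes, and they leave open the complexity of minimizing a single linear functional.

## 4. Geometry of Compatible Models

For each treatment $x$, define
$$F_x(t)=\max\Big\{\sum_u\phi_u\mu_{x,u}\;:\;\phi\in[0,1]^\Gamma,\ \sum_u\phi_up_u\le t\Big\}.$$
This function is concave and nondecreasing. Its graph is obtained by concatenating the vectors $(p_u,\mu_{x,u})$ in order of decreasing slope. In particular, $F_x(t)=\pi_x$ exactly when $p(S_x)\le t$. When all $p_u>0$, we also have
$$F_x(t)\le\sum_u\mu_{x,u}\min(1,t/p_u).\tag{1}$$
Define $G_x$ in the same way from the vectors $(\zeta_{x,z},\pi_{x,z})$. Blackwell's theorem on dichotomies [4], applied to each row, reads as follows.

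**Lemma 1 (Blackwell).** *Let $\mu$ have row sums $\pi_x$. There is a $\nu$ such that $(\mu,\nu)$ produces $\pi$ and $\zeta$ if and only if $F_x\ge G_x$ on $[0,M]$ for every $x$.*

A **test** is a condition $F_x(t)\ge a$, where $0<t<M$ and $0\le a\le\pi_x$. A **support test** has $a=\pi_x$, and so says that $p(S_x)\le t$.

Suppose we prescribe the mass of each treatment and finitely many tests for it, including a support test. Let $G_x$ be the least concave nondecreasing function with $G_x(0)=0$ that passes these tests. Assign one outcome $z$ to each linear piece of $G_x$, and let $\zeta_{x,z}$ be its width and $\pi_{x,z}$ its rise. By lemma 1, $\zeta\in I_\pi$ exactly when some $\mu$ with the prescribed row sums passes every test.

We may therefore think of the treatments as items to be packed into states. With only support tests, this is essentially bin packing with fragile objects [3]. Both of our constructions label the states using heavy treatments, which we call **anchors**.

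**Lemma 2.** *Suppose there are as many anchors as states, and the other treatments have total mass $\sigma$. Suppose also that $\sum_{x\text{ anchor}}p(S_x)\le M+\sigma'$, and that each anchor has mass greater than $\sigma+\sigma'$. Then the supports of the anchors are distinct singletons.*

*Proof.* Let $n_u$ count the anchors whose support contains $u$, so that $\sum_u(n_u-1)p_u\le\sigma'$. The states with $n_u=0$ have total mass at most $\sigma$. Hence those with $n_u\ge2$ have total mass at most $\sigma+\sigma'$. Every anchor must then meet a state with $n_u=1$, and these states exhaust $\Gamma$. ∎

## 5. Nearly Perfect Channels

### 5.1. A Normal Form

A **basic system** consists of equations $y_i+y_j=y_l$ and $y_i^2=y_j$, together with **pins** $y_i=c_i$, at most one per variable. Fix $R\ge1$ with all $|c_i|\le R$.

The next lemma adapts three known devices: obtaining squares from inversion [1], scaling to a small range [2], and using a pair of oppositely curved inequalities [14].

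**Lemma 3.** *From a basic system one can compute in polynomial time a system $\Sigma$, with parameters $0<\kappa\le1$ and $0<\rho\le1/(100R)$, consisting of*

- *pins $a=\rho c$, where $c$ is $1$ or some $c_i$;*
- *homogeneous linear equations in two or three distinct variables, with coefficients $\pm1$;*
- *curved inequalities $2a+b+s\kappa ab\ge0$ in distinct variables, with $s=\pm1$.*

*Call a variable curved if it occurs in a curved inequality. Each curved variable $a$ occurs in exactly one other constraint, of the form $a\pm a'=0$ with $a'$ not curved.*

*Every solution of $\Sigma$ gives a solution $y_i=a_i/\rho$ of the basic system. Every solution of the basic system bounded by $R$ comes from a solution of $\Sigma$ bounded by $20\rho R$.*

*Proof.* Let $h(a)=-2a/(1+\kappa a)$. The equation $2a+b+\kappa ab=0$ says exactly that $1+\kappa a\ne0$ and $b=h(a)$. We impose it using fresh variables $a_\pm=\pm a$ and $b_\pm=\pm b$, with the two inequalities
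$$2a_\pm+b_\pm\pm\kappa a_\pm b_\pm\ge0.$$
The function $h$ is injective, and $h(a)+h(-a)=2h(-\kappa a^2)$. So the equation $h(a)+h(-a)=2h(b)$ forces $b=-\kappa a^2$.

Now put $a_i=\rho y_i$, and pin a new variable $a_0=\rho$. Sums and pins carry over directly, while $y_i^2=y_j$ becomes
$$\kappa(2a_i)^2+\kappa(a_j-a_0)^2=\kappa(a_j+a_0)^2 .$$
Introduce variables for the intermediate values, and copies to avoid repetitions. If $|y_i|\le R$ for all $i$, every argument of $h$ has absolute value at most $2\rho R$. In this range $|h(a)|\le3|a|$, which gives the bound. ∎

### 5.2. The Construction

Fix an integer $D\ge2/\epsilon$ and a large integer $K$. Set
$$\delta=1/K,\qquad \kappa=K^{-6},\qquad \rho=\delta/(40R).$$
In this section, $o(1)$ denotes a quantity bounded in absolute value by $\operatorname{poly}(|\Sigma|,D)/K$. All requirements on $K$ will be met by a fixed polynomial in $|\Sigma|$ and $D$.

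**States.** Each variable $a$ has two states, $u_a$ and $u_{-a}$. There is one further state, the sink, so $k\ge5$.

Each state has a **level** $\ell(u)$. For a curved inequality in $a$ and $b$, the state $u_a$ has level $1$, the state $u_b$ has level $2$, and $u_{-a},u_{-b}$ have level $3$. The remaining states have distinct levels $4,5,\dots$, with the sink last. Number the states in order of level, and put
$$P_u=K^{\ell(u)}(k+u),\qquad M=\sum_uP_u .$$
A solution of $\Sigma$ will be encoded by
$$p_{u_{\pm a}}=P_{u_{\pm a}}\pm a,\qquad p_k=P_k.\tag{2}$$

**Wires.** A wire is a treatment $x$ with an intended support $T_x$. There are four kinds.

- Each variable $a$ has a *pair wire* on $\{u_a,u_{-a}\}$.
- Each linear equation has two *sum wires*, one on the states of its signed variables and one on the states of their negatives.
- Each curved inequality has a *curved wire* on $\{u_a,u_b,k\}$.
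- Each state $u<k$ of level at least $3$ has a *drain* on $\{u,k\}$.

The states of each $T_x$ have distinct levels. The intended mass $\bar\mu_{x,u}$ is $0$ outside $T_x$, and $1$ at every state of $T_x$ but the last. At the last state it is $D$, except as specified in (3) below. The mass of $x$ is $\sum_u\bar\mu_{x,u}$.

If $a$ is curved, then $u_a$ lies on exactly three wires: its curved wire, its pair wire, and one sum wire. Call the latter two the **readers** of $a$. For a reader $x$ with last state $v$, put $e_x=\bar\mu_{x,v}/P_v$. Let $\gamma_a=1-\sum_xe_x$, summed over the two readers.

For the inequality $2a+b+s\kappa ab\ge0$, write $B=P_{u_b}$. Choose the last masses of the pair wires of $a$ and $b$ so that
$$\gamma_a=1-DK^{-3},\qquad \gamma_a-\gamma_b=\tfrac12s\kappa(\gamma_aB-1).\tag{3}$$
A reader that is a sum wire has $e_x\le DK^{-4}$, and $\kappa B\le2kK^{-4}$. So each chosen mass is $D(k+v)+o(1)$, where $v$ is the last state of its wire. Also put
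$$\theta=\frac{\gamma_aB-1}{2(\gamma_bB-1)}=\tfrac12+o(1).$$

**Caps and anchors.** Let $W$ be the total mass of the wires. Each state $u$ gets a **cap** of mass $W+1$ and an anchor of mass $P_u-(W+1)-\sum_x\bar\mu_{x,u}$. The total mass of all treatments is $M$. The total mass $\sigma$ of the caps and wires is at most $\operatorname{poly}(|\Sigma|,D)$.

**Tests.** Put $\beta_k=0$, put $\beta_{u_{\pm a}}=\pm\rho c$ for each pin $a=\rho c$, and put $\beta_u=\delta$ otherwise. Write $\mu_x[1,j]=\sum_{u\le j}\mu_{x,u}$, and likewise for other ranges.

- **(T1)** The anchor and the cap of $u$ each satisfy $p(S_x)\le P_u+\beta_u$.
- **(T2)** Pair and sum wires satisfy $p(S_x)\le P(T_x)$. The other wires satisfy $p(S_x)\le P(T_x)+1$.
- **(T3)** For each wire $x$ and each $u\in T_x$ but the last, $F_x\big(P(T_x\cap[1,u])+1\big)\ge\bar\mu_x[1,u]-\delta$.
- **(T4)** Each reader $x$ of $a$ satisfies $F_x(P_{u_a}+1)\ge1+e_x$.
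- **(T5)** Each curved wire satisfies $F_x(P_{u_a}+\theta B)\ge1+\theta$.

These tests define $\pi$ and $\zeta$ as in section 4. In row $x$, we assign the outcome $x$ to the last rising piece of $G_x$.

The rows of anchors and caps are then perfect. For a wire, every test other than (T2) has height at most $2$, so $\pi_{x,x}\ge\pi_x-2\ge(1-\epsilon)\pi_x$. Thus $\pi$ is $\epsilon$-perfect. It is also rational, and does not depend on the values of the pins.

### 5.3. Analysis of the Tests

We first show that the tests force every treatment into its intended states.

**Lemma 4.** *Suppose the anchors have distinct singleton supports, and the caps and wires pass their tests. After relabeling the states, the anchor and cap of $u$ lie in state $u$, and $p_u=P_u+o(1)$. Moreover, every wire has $S_x=T_x$ and $\mu_{x,u}=\bar\mu_{x,u}+o(1)$.*

*Proof.* Label each state by its anchor, so that $p_u\ge P_u-\sigma$. The numbers $P_u$ are at least $K$ and at least $K$ apart. By (T1), the cap of $u$ meets no state $v>u$, and if it meets $u$ then it meets no other state.

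Suppose inductively that the caps of all $v<u$ lie in their own states. By (T1), those states have room for at most $W+k\delta<W+1$ further mass. So the cap of $u$ meets $u$, and lies entirely there. It follows that $p_u-P_u\le\beta_u\le\delta$ for all $u$. These differences sum to zero, so each is $o(1)$.

For a wire $x$, let $\Delta_{x,j}=\mu_x[1,j]-\bar\mu_x[1,j]$. Then
$$\sum_{x\text{ wire}}\Delta_{x,j}=\sum_{u\le j}(p_u-P_u)=o(1).$$
So for fixed $j$, if $\Delta_{x,j}\ge-o(1)$ for all wires, then $\Delta_{x,j}=o(1)$ for all wires.

The lower bound is immediate if $T_x\cap[1,j]$ is empty. Otherwise let $u$ be the largest element of this set. By (T2) or (T3), we have $F_x(t)\ge\bar\mu_x[1,j]-\delta$ for some $t\le P_u(1+o(1))$. For $v$ of higher level than $u$, we have $t/p_v=o(1)$. For $v>u$ of the same level, we have $t/p_v\le1-1/(3k)$. Let $u^*$ be the last state of the level of $u$. Then (1) gives
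$$\bar\mu_x[1,j]\le\mu_x[1,j]+\Big(1-\frac1{3k}\Big)\mu_x(j,u^*]+o(1).\tag{4}$$

If $j\ge u^*$, the range $(j,u^*]$ is empty and $\Delta_{x,j}\ge-o(1)$. In particular, $\Delta_{x,j}=o(1)$ for all wires whenever $j$ ends a level.

If $j<u^*$, then $\bar\mu_x[1,j]=\bar\mu_x[1,u^*]=\mu_x[1,u^*]+o(1)$. Substituting in (4) gives $\mu_x(j,u^*]=o(1)$. Now (4) again gives $\Delta_{x,j}\ge-o(1)$.

Thus $\mu_{x,u}=\bar\mu_{x,u}+o(1)$, and $S_x\supseteq T_x$. An extra state in $S_x$ would violate (T2). ∎

**Lemma 5.** *Under the hypotheses of lemma 4, the vector $p$ has the form (2) for a solution of $\Sigma$. Conversely, every solution of $\Sigma$ bounded by $\delta/2$ arises from a $\mu$ that passes all tests.*

*Proof.* Put $\xi_u=p_u-P_u$. The pair wires give $\xi_{u_a}+\xi_{u_{-a}}\le0$, and the cap of the sink gives $\xi_k\le0$. Since $\sum_u\xi_u=0$, these are all equalities, so (2) holds with $a=\xi_{u_a}$. The sum wires now give the linear equations, and the caps give the pins.

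Along a wire, the slopes $\mu_{x,u}/p_u$ decrease with the level. Let $x$ be a reader of $a$ with last state $v$, so that $p_v=P_v-a$. Then
$$F_x(P_{u_a}+1)=\pi_x-(P_v-1)\frac{\mu_{x,v}}{P_v-a},\qquad 1+e_x=\pi_x-(P_v-1)e_x .$$
So (T4) is equivalent to $\mu_{x,v}\le e_x(P_v-a)$, that is, to $\mu_{x,u_a}\ge1+e_xa$.

The three wires at $u_a$ have total mass $3+a$ there, and similarly at $u_b$. Hence the curved wire $x$ satisfies
$$\mu_{x,u_a}\le1+\gamma_aa,\qquad \mu_{x,u_b}\le1+\gamma_bb.\tag{5}$$
The left side of (T5) is $F=\mu_{x,u_a}+\mu_{x,u_b}(\theta B-a)/(B+b)$. Using (5), (3) and the definition of $\theta$,
$$\begin{aligned}(B+b)(F-1-\theta)&\le(\gamma_aB-1)a+\theta(\gamma_bB-1)b+(\gamma_a-\gamma_b)ab\\&=\tfrac12(\gamma_aB-1)(2a+b+s\kappa ab).\end{aligned}\tag{6}$$
So (T5) implies the curved inequality. Note that equality in (5) gives equality in (6).

For the converse, start from the intended placement. For each reader $x$ of $a$, move the signed amount $e_xa$ from its last state to $u_a$. For each curved wire, move $\gamma_aa$ and $\gamma_bb$ from the sink to $u_a$ and $u_b$. Finally, adjust the drains so that (2) holds at every state.

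Since $\sum_xe_x=o(1)$, each drain moves at most $\delta$. So all masses remain nonnegative, and every $\mu_x[1,j]$ changes by at most $\delta$. This gives (T3). Tests (T1) and (T2) follow from (2) and the pins and linear equations of $\Sigma$. Test (T4) and the bounds (5) hold with equality, and (6) gives (T5). ∎

If the anchors pass (T1), then lemma 2 applies with $\sigma'=1$. Combining lemmas 2–5 therefore gives
$$\text{the basic system has a solution bounded by }R\ \Longrightarrow\ \zeta\in I_\pi\ \Longrightarrow\ \text{it has a solution}.\tag{7}$$

*Proof (of theorem 1).* The set $I_\pi$ is a polynomial image of a compact semialgebraic set. Its slices are therefore compact and semialgebraic.

For the converse, rescale so that $S\subseteq[-1,1]^d$. A closed semialgebraic set is a finite union of sets $\{y:g_{ij}(y)\ge0\text{ for all }j\}$ [6, Theorem 2.7.2]. So $y\in S$ exactly when
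$$\prod_i\sum_j\big(g_{ij}(y)-w_{ij}^2\big)^2=0$$
has a solution $w$. Pin the coefficients, and use $2yy'=(y+y')^2-y^2-y'^2$ to write this as a basic system. Taking $w_{ij}=|g_{ij}(y)|^{1/2}$ shows that, for some $R$, every point of $S$ extends to a solution bounded by $R$.

Now also pin $(y_1,\dots,y_d)$ to a point $c\in[-1,1]^d$, and call the resulting interventional distribution $\psi(c)$. The distribution $\pi$ is fixed, and $\psi$ is affine and injective. By (7), $\psi(c)\in I_\pi$ exactly when $c\in S$.

It remains to exclude points $c$ outside the cube. In the row of the cap of the sink, divide the flat piece of $G_x$ among $2d$ outcomes, in proportions $(1\pm c_i)/(2d)$. There are enough outcomes because $n\ge2k>2d$. Inside the cube this leaves $G_x$ unchanged. Outside the cube it makes an entry of $\psi(c)$ negative. ∎

*Proof (of theorem 2, part 1).* We may assume $k\le n$. Indeed, every model has $\zeta\ge\pi$ entrywise, and taking $U=X$ produces every such $\zeta$. The definitions of section 2.2 then put both problems in $\exists\mathbb R$.

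It is $\exists\mathbb R$-complete to decide whether equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ have a solution with all variables in $[1/2,2]$ [1]. Express the ranges as $y-1/2=w^2$ and $2-y=w'^2$, and the products by squares. This gives a basic system whose solutions are bounded by an absolute constant $R$, so (7) is an equivalence. The construction has polynomially many entries, each with polynomially many bits. ∎

Each treatment has at most four tests, so each row in this reduction uses at most five outcomes. Relabeling the outcomes row by row shows that membership is also hard when $Z$ takes five values.

## 6. Distributions Independent of $X$

We now remove $\zeta$ from the input, by adding a treatment that forces the common row to reproduce the tests.

*Proof (of theorem 2, part 2).* Start with the instance just constructed. Cut $[0,M]$ into intervals $J$ at all breakpoints of the functions $G_x$ of the caps and wires. The new outcomes are these intervals, together with symbols $*_1,\dots,*_k$.

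Define $\pi'$, of total mass $2M$, as follows.

- For a cap or wire $x$, let $\pi'_{x,J}$ be the rise of $G_x$ over $J$.
- The anchor of $u$ keeps its mass, all on the outcome $*_u$.
- A new anchor, called $0$, has $\pi'_{0,J}=|J|$.

Pad with zero rows or columns to make $\pi'$ square, and allow $k+1$ states.

Suppose a model for $\pi'$ has every interventional row equal to $q$. If $Z_x$ is the set of outcomes observed with $x$, then
$$p(S_x)\le q(Z_x).\tag{8}$$
The sets $Z_x$ of the $k+1$ anchors partition the outcomes. So lemma 2 applies with $\sigma'=0$, and (8) is then an equality for every anchor. Call the state of the new anchor $0$. The row of that anchor gives $q_J\ge p_0|J|/M$. Since $\sum_Jq_J=p_0$, equality holds for every $J$.

For a cap or wire $x$, the intervals in $Z_x$ have total length less than $M$. So (8) gives $p(S_x)<p_0$, and hence $0\notin S_x$. It follows that $p_0=M$ and $q_J=|J|$.

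Now restrict $\mu$ to the old treatments and the other $k$ states. For a cap or wire $x$ and a breakpoint $t$, take $\phi_u=\sum_{J\subseteq[0,t]}\nu_{J,x,u}$. This shows that $F_x(t)\ge G_x(t)$, so $x$ passes its tests. By lemma 5, $\Sigma$ has a solution, and so does the basic system.

Conversely, suppose the basic system has a solution, and take a $\mu$ that passes all tests. Put the new anchor in state $0$, and let $q_J=|J|$ and $q_{*_u}=p_u$.

For an anchor or a zero row, let $\nu$ send each state $u\ge1$ to $*_u$, and send state $0$ to $J$ with probability $|J|/M$.

For a cap or wire $x$, lemma 1 provides a kernel from the states $u\ge1$ to the intervals, which takes $\mu_{x,\cdot}$ to $\pi'_{x,\cdot}$ and $p$ to $(|J|)_J$. Complete it by sending state $0$ to $*_u$ with probability $p_u/M$.

This model produces $\pi'$, and all its interventional rows equal $q$. ∎

*Proof (of corollary 3).* The minimal polynomial of $\alpha$ and a rational isolating interval give a solvable basic system with rational pins, whose solutions are bounded and all have $y_1=\alpha$. Apply the preceding construction. After normalization, every model with equal interventional rows has a state of probability $(P_{u_{a_1}}+\rho\alpha)/(2M)$. ∎

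## 7. Linear Functionals and the Convex Hull

Theorem 1 does not imply theorem 4, because slicing does not commute with taking convex hulls. We need inequalities that are valid on all of $I_\pi$, so we will force the packing using a linear functional.

### 7.1. An Obstruction

A symmetric $5\times5$ matrix $Q$ is **copositive** if $y^\top Qy\ge0$ for all $y\ge0$. It is **strictly copositive** if the inequality is strict for $y\ne0$. We use two known results. The cone of $5\times5$ copositive matrices is not a spectrahedral shadow [7], and the closure of a shadow is a shadow [10]. The proof below uses the factorization argument of Gouveia, Parrilo and Thomas [11].

**Lemma 6.** *Let $C$ be a convex set. Suppose that for each strictly copositive $Q$ there is an affine function $L_Q\ge0$ on $C$. Suppose also that for each $y\in\mathbb R^5_+$ there are points $\zeta(y,s)\in C$ with*
$$\lim_{s\downarrow0}s^{-2}L_Q(\zeta(y,s))=y^\top Qy\quad\text{for all such }Q.$$
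*Then $C$ is not a spectrahedral shadow.*

*Proof.* Otherwise $C$ is the image, under a linear map $\Pi$, of the positive semidefinite matrices in an affine space $\mathcal A$. Passing to a face of the cone, we may assume that $\mathcal A$ contains a positive definite matrix. By strong duality, $L_Q(\Pi A)=\langle A,B\rangle+\beta$ on $\mathcal A$, for some $B\succeq0$ and $\beta\ge0$. Appending one diagonal entry, we obtain positive semidefinite matrices with
$$L_Q(\zeta)=\langle A(\zeta),B_Q\rangle\qquad(\zeta\in C).$$

Compress all matrices to the sum of the ranges of the $B_Q$. Then a finite sum of the $B_Q$ is positive definite, so $s^{-2}A(\zeta(y,s))$ stays bounded as $s\to0$. Let $A_y$ be a limit point. Then $y^\top Qy=\langle A_y,B_Q\rangle$ for all $y$ and $Q$.

Consider the set
$$\{Q:\text{ there is }B\succeq0\text{ with }y^\top Qy=\langle A_y,B\rangle\text{ for all }y\ge0\}.$$
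It is a shadow, since the equations are linear in $(Q,B)$. It consists of copositive matrices and contains all strictly copositive ones. Its closure is therefore the copositive cone, a contradiction. ∎

### 7.2. A Degenerate Minimum

Take **low** states $u_{ij}$ and **high** states $v_{ij}$ for $1\le i\le j\le5$, and five more high states $v_1,\dots,v_5$. Join $u_{ij}$ to $v_i$ and $v_j$ by two **inner** edges, which are parallel if $i=j$. Join it to $v_{ij}$ by an **outer** edge. There are $35$ states and $45$ edges.

Number the states $w=1,\dots,35$. For a small parameter $\tau\ge0$, define
$$(P_w,\Lambda_w,s_w)=\begin{cases}(9+w\tau,\ \ 1-w\tau+w^2\tau^2,\ \ 1-2w\tau)&w\text{ low},\\(1+w\tau,\ \ 19-11w\tau+w^2\tau^2,\ \ 11-2w\tau)&w\text{ high}.\end{cases}$$
If $w$ and $w'$ are of the same kind, then
$$(\Lambda_{w'}+s_wP_{w'})-(\Lambda_w+s_wP_w)=(w'-w)^2\tau^2.\tag{9}$$

An edge $e$ with low end $u$ and high end $v$ has parameters $(r_e,b_e,b'_e)$ near $(1,1,9)$, and a variable $\xi_e$. Put $c_e=s_u+b_e$ and
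$$m_{e,u}=1+\xi_e,\quad m_{e,v}=r_e-\xi_e,\quad \lambda_{e,u}=c_e-\frac{b_e}{1+\xi_e},\quad \lambda_{e,v}=c_e+\frac{b'_e}{r_e-\xi_e}.$$
At all other states put $m_{e,w}=\lambda_{e,w}=0$. For a second small parameter $\eta\ge0$, let
$$\Phi(\xi)=\sum_{e,w}(\Lambda_wm_{e,w}+P_w\lambda_{e,w})+\eta\sum_w\Big(\sum_em_{e,w}\Big)\Big(\sum_e\lambda_{e,w}\Big).\tag{10}$$

At each low state, let $g_e>0$ solve the three equations $2g_eg_f=b_e+b_f$, one for each pair of edges there. Define
$$H(\xi)=\sum_{u\text{ low}}\Big(\sum_{e\text{ at }u}g_e\xi_e\Big)^2+\frac12\sum_{v\text{ high}}\ \sum_{\{e,f\}\text{ at }v}\Big(\frac{b'_e}{r_e^2}+\frac{b'_f}{r_f^2}\Big)(\xi_e-\xi_f)^2 .$$
Differentiating (10) shows that $\Phi$ and $\eta H$ have the same mixed second derivatives at $0$. We choose the edge parameters so that, for every $e$,
$$\lambda_{e,v}\big|_{\xi=0}=s_vr_e,\qquad \partial_e\Phi(0)=0,\qquad \partial_e^2\Phi(0)=\eta\,\partial_e^2H.\tag{11}$$

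At $\tau=\eta=0$, these equations separate into one system for each edge:
$$1+b+b'/r-11r=0,\qquad 9b+b'/r^2-18=0,\qquad b'/r^3-9b=0 .$$
This system has the solution $(r,b,b')=(1,1,9)$. The Jacobian there has rows $(-20,1,1)$, $(-18,9,1)$ and $(-27,-9,1)$, and determinant $36$. By the implicit function theorem, (11) has a solution depending smoothly on small $(\tau,\eta)$. For this solution, $\nabla\Phi(0)=0$ and the quadratic Taylor part of $\Phi$ is $\eta H$.

Let $O$ be the orthant where $\xi_e\le0$ on inner edges and $\xi_e\ge0$ on outer edges. The zeros of $H$ are the vectors $Ny$, for $y\in\mathbb R^5$, defined as follows. On the edges at $v_i$ we have $(Ny)_e=-y_i$, and the outer coordinates are determined by $\sum_{e\text{ at }u}g_e\xi_e=0$. Thus $Ny\in O$ exactly when $y\ge0$.

From now on we hold $r_e$, $c_e$, $H$ and $N$ fixed. The function $\Phi$ is then affine in the numbers $b_e$ and $b'_e$. Moving these numbers along a line replaces $\Phi$ by $\Phi+t\Theta$, and we call such a $\Theta$ a **perturbation**.

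**Lemma 7.** *For all sufficiently small $\tau,\eta>0$, there is an $h_0>0$ with the following property. For each strictly copositive $Q$ there is a perturbation $\Theta$ such that $\nabla\Theta(0)=0$, the quadratic part $\Theta_2$ satisfies $\Theta_2(Ny)=y^\top Qy$, and for all small $t>0$ the point $0$ minimizes $\Phi+t\Theta$ on $O\cap[-h_0,h_0]^{45}$.*

*Proof.* At $\tau=\eta=0$, the perturbations are spanned by the functions $1/(1\pm\xi_e)$. So the coefficients of all $\xi_e$ and $\xi_e^2$ can be prescribed freely. The coordinates of $Ny$ are $-y_i$ and $y_i+y_j$, and their squares span the quadratic forms in $y$. Hence the linear map $\Theta\mapsto(\nabla\Theta(0),\Theta_2\circ N)$ is onto.

At the same parameter values, the cubic part of $\Phi$ is $\Phi_3=18\sum_e\xi_e^3$. For nonzero $y\ge0$,
$$\Phi_3(Ny)=18\sum_{i\le j}\big((y_i+y_j)^3-y_i^3-y_j^3\big)\ge108\sum_iy_i^3>0 .$$
Both the surjectivity and the positivity persist for small $(\tau,\eta)$.

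We now use the compactness argument of Finsler's lemma. If a continuous function $f$ on the unit sphere of $O$ is positive on the zeros of $H$, then $AH+f>0$ there for all large $A$. Taking $f=\Phi_3$, we obtain $c,h_0>0$ with
$$\Phi(\xi)-\Phi(0)\ge\tfrac\eta2H(\xi)+c\|\xi\|^3\qquad\text{on }O\cap[-h_0,h_0]^{45}.$$
Given $Q$, choose $\Theta$ by surjectivity. Taking $f=\Theta_2$ shows that $\frac\eta2H+t\Theta_2\ge0$ on $O$ for small $t$. The higher terms of $t\Theta$ are bounded by a constant times $t\|\xi\|^3$, so $c\|\xi\|^3$ absorbs them for small $t$. ∎

### 7.3. The Channel

Fix a small $h>0$. Let $[h_e^-,h_e^+]$ be $[-h,0]$ for inner edges and $[0,h]$ for outer edges. We define $\pi$ together with a functional $L(\zeta)=\sum_{x,z}\ell_{x,z}\zeta_{x,z}$, whose coefficients we call **costs**.

Each state $w$ has an anchor of mass $P_w$. Its only observed outcome is $Z=X$, which costs $\Lambda_w$. Each edge $e$ is a treatment with three observed outcomes:

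| outcome | mass$/\eta$ | cost$/\eta$ |
|---|---|---|
| cheap | $1+h_e^-$ | $c_e-b_e/(1+h_e^-)$ |
| middle | $h$ | $c_e$ |
| expensive | $r_e-h_e^+$ | $c_e+b'_e/(r_e-h_e^+)$ |

In every row, the unobserved outcomes cost $0$. There are $80$ treatments. A perturbation changes $L$ and leaves $\pi$ fixed.

For $\xi\in O\cap[-h,h]^{45}$, define the **standard model** as follows. Each anchor lies in its own state. Each edge puts its cheap outcome in its low state and its expensive outcome in its high state. It puts mass $\eta(\xi_e-h_e^-)$ of its middle outcome in the low state, and the rest in the high state. When $\mu_{x,w}=0$, the kernel $\nu$ returns a fixed outcome of cost $0$.

The edge $e$ then has mass $\eta m_{e,w}$ and mean cost $\eta\lambda_{e,w}$ in state $w$. So the interventional distribution $\zeta^\xi$ of this model satisfies
$$L(\zeta^\xi)=\sum_w\Big(P_w+\eta\sum_em_{e,w}\Big)\Big(\Lambda_w+\eta\sum_e\lambda_{e,w}\Big)=\sum_wP_w\Lambda_w+\eta\Phi(\xi).\tag{12}$$

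**Lemma 8.** *For every sufficiently small $\tau>0$ there is an $\eta_0>0$ with the following property. If $0<\eta,h<\eta_0$, and the $b_e,b'_e$ are perturbed by less than $\eta_0$, then the minimum of $L$ on $I_\pi$ is attained by a standard model.*

*Proof.* We first study a single edge, with masses and costs divided by $\eta$, in the limit $\eta=h=0$. An allocation assigns to each state $w$ a mass $m_w$ and an outcome distribution, so that each outcome receives its prescribed total mass. Let $\lambda_w$ be the mean cost in state $w$. The price of the allocation is $\sum_w(\Lambda_wm_w+P_w\lambda_w)$.

Allocations form a compact set, and an optimal one has $\lambda_w=0$ whenever $m_w=0$. Among allocations with this property, call one **pure** if it puts the cheap outcome in one low state and the expensive outcome in one high state.

*Step 1: $\tau=0$.* The cheap and expensive outcomes each have mass $1$, and they cost $1$ and $11$. A pure allocation has price $40$. Merging two used states of the same kind strictly lowers the price. Using a single low state has price $56$, and using a single high state has price $44$.

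Suppose one state of each kind is used. Let the high state hold mass $m\in(0,2)$, of which $\alpha$ is expensive. The price is
$$12+18m+\frac{10\alpha}{m}+\frac{90(1-\alpha)}{2-m},$$
which is affine in $\alpha\in[\max(0,m-1),\min(1,m)]$. At the left endpoint it exceeds $57$. At the right endpoint it equals $12+18m+10/m$ if $m\ge1$, and is at least $40+27(1-m)$ if $m\le1$. So the optimal allocations are exactly the pure ones.

*Step 2: small $\tau>0$.* As $\tau\to0$, every convergent sequence of optimal allocations has a limit of price at most $40$. The limit is therefore pure, say on a low state $u'$ and a high state $v'$. We make two observations about late terms of the sequence.

(a) Only $u'$ and $v'$ are used. Indeed, $\lambda_w\to0$ at all other states, whereas $m_w>0$ implies $\lambda_w\ge1/2$.

(b) The cheap outcome lies entirely in $u'$, and the expensive outcome entirely in $v'$. Indeed, moving an outcome of cost $\ell$ from $v'$ to $u'$ changes the price at the rate
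$$\Lambda_{u'}-\Lambda_{v'}+\frac{P_{u'}(\ell-\lambda_{u'})}{m_{u'}}-\frac{P_{v'}(\ell-\lambda_{v'})}{m_{v'}} .$$
This is close to $8(\ell-2)$, so it is negative for the cheap outcome and positive for the expensive one.

Thus optimal allocations are pure for small $\tau$. Let $u,v$ be the ends of the edge. By (11), its cheap and expensive outcomes cost $s_u$ and $s_vr_e$. So the pure allocation on $u',v'$ has price
$$(\Lambda_{u'}+s_uP_{u'})+r_e(\Lambda_{v'}+s_vP_{v'}).$$
By (9), the unique optimum has $u'=u$ and $v'=v$.

*Step 3: the full problem.* Fix such a $\tau$. Let $\eta$, $h$ and the perturbation tend to $0$ along any sequence, and take models that minimize $L$. Comparison with $\zeta^0$ shows that their values are at most $\sum_wP_w\Lambda_w+O(\eta)$.

The anchor $x$ of $w$ contributes at least $\Lambda_wp(S_x)$ to $L$, and $p(S_x)\ge P_w$. All costs are nonnegative, so $p(S_x)\le P_w+O(\eta)$. By lemma 2, we may relabel the states so that each anchor lies in its own state.

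Every $p_w$ is now positive, so a minimizer uses only outcomes of cost $0$ when $\mu_{x,w}=0$. Its value is therefore the middle expression in (12), evaluated at its own edge allocations. Thus $(L-\sum_wP_w\Lambda_w)/\eta$ is the sum of the prices of the edges, plus $O(\eta)$.

Comparing with $\zeta^0$ again, every edge allocation converges to the unique optimum of step 2. Observations (a) and (b) still apply, since the rate in (b) changes only by $O(\eta)$. So the minimizers are eventually standard, up to the choice of outcomes of cost $0$. ∎

*Proof (of theorem 4).* Choose a small $\tau>0$, then a small $\eta<\eta_0$, and then $h<\min(\eta_0,h_0)$. This fixes $\pi$, and $\pi(Z=X)=1-O(\eta)$.

Given a strictly copositive $Q$, take $\Theta$ from lemma 7. Let $L_t$ be the functional corresponding to $\Phi+t\Theta$. By lemmas 7 and 8, for small $t>0$ the affine function
$$L_Q(\zeta)=\frac{L_t(\zeta)-L_t(\zeta^0)}{\eta t}$$
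is nonnegative on $I_\pi$, and hence on its convex hull.

For $y\ge0$ and small $s>0$, the point $\zeta^{sNy}$ lies in $I_\pi$ and does not depend on $Q$. Since $H(Ny)=0$, equation (12) gives
$$L_Q(\zeta^{sNy})=s^2\,y^\top Qy+O(s^3).$$
Lemma 6 now applies. ∎

## References

1. M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is ∃ℝ-complete. *STOC*, 2018.
2. M. Abrahamsen and T. Miltzow. Dynamic toolbox for ETRINV. arXiv:1912.08674, 2019.
3. N. Bansal, Z. Liu and A. Sankar. Bin-packing with fragile objects and frequency allocation in cellular networks. *Wireless Networks* 15, 2009.
4. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.
5. M. Bläser, J. Dörfler, M. Liśkiewicz and B. van der Zander. Probabilistic and causal satisfiability: constraining the model. *ICALP*, 2025.
6. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
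7. M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. *J. Eur. Math. Soc.*; arXiv:2206.06312.
8. D. Chistikov, S. Kiefer, I. Marušić, M. Shirmohammadi and J. Worrell. Nonnegative matrix factorization requires irrationality. *SIAM J. Appl. Algebra Geom.* 1, 2017.
9. G. Duarte, N. Finkelstein, D. Knox, J. Mummolo and I. Shpitser. An automated approach to causal inference in discrete settings. *J. Amer. Statist. Assoc.* 119, 2024.
10. J. Gouveia and T. Netzer. Positive polynomials and projections of spectrahedra. *SIAM J. Optim.* 21, 2011.
11. J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
12. S. J. Jun and F. Zincenko. Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255, 2026.
13. C. Manski. Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80, 1990.
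14. T. Miltzow and R. Schmiermann. On classifying continuous constraint satisfaction problems. *FOCS*, 2021.
15. N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
16. M. Mossé, D. Ibeling and T. Icard. Is causal reasoning harder than probabilistic reasoning? *Rev. Symb. Log.* 17, 2024.
17. C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2, 2018.
18. Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.
19. K. Shu. Causal channels. arXiv:2103.02834, 2021.
20. B. Zjawin, E. Wolfe and R. Spekkens. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656, 2021.
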